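# Optimal Data Dependent Regret Bounds for Online Portfolio Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the regret in Online Portfolio Selection (OPS) depends on the observed returns. For $n$ assets, $T$ periods and range $R=\max_{t,i,j} r_t(i)/r_t(j)$, Putta and Agrawal (2025) obtain regret $O(\min(nR\log T,\sqrt{nT\log T}))$ without knowing $R$. We determine the minimax regret for all $n$, $T$ and $R$, up to universal multiplicative and additive constants. We attain it in expectation, without knowing $R$, in $\mathrm{poly}(n,\log T)$ time per round. The result remains true when $R$ is the multiplicative error of predicted returns.

We then replace both $n$ and $R$ by a finer quantity $K$, an approximate rank of the return matrix. A deterministic algorithm, Ratchet FTRL, has regret $O(K\log^2(nT))$ on arbitrary returns. A Newton variant has regret $O(RK\log(nT))$. On every sequence of bounded range, the latter is within one logarithmic factor of the minimax regret of the observed market with its drifts removed.

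**Keywords:** Online Portfolio Selection, Data-dependent regret bounds, Minimax regret, Predicted returns, Approximate rank.

## 1. Introduction

In the model of Cover (1991), an investor rebalances her wealth among $n$ assets in each of $T$ periods. We allow her to see a point prediction before she trades. Constant predictions $m_t=\mathbf 1$ give the classical problem.

---
**OPS with Predictions - Interaction Protocol**

**for** $t=1,\dots,T$:

1. The investor sees $m_t\in\mathbb R^n_{++}$ and chooses $w_t$ in the simplex $\Delta_n$.
2. The market announces $r_t\in\mathbb R^n_+\setminus\{0\}$.
3. The investor's wealth is multiplied by $r_t^\top w_t$.
---

Let $f_t(w)=-\log(r_t^\top w)$, and let $u^\star$ minimize $\sum_t f_t$ over $\Delta_n$. The regret is $\sum_t (f_t(w_t)-f_t(u^\star))$. Our first data-dependent quantity is the *range*
$$R=\max_{t,i,j}\frac{r_t(i)/m_t(i)}{r_t(j)/m_t(j)}\in[1,\infty].$$
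We find the best regret bound that can be expressed through $R$, and then a quantity that describes the difficulty of a market more accurately.

### 1.1. Notation

The integers $n,T\ge2$ are known to the investor. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants, and $\vee$ is the coordinatewise maximum. Time is counted in operations on real numbers. Define
$$h(k)=k\log(1+n/k)+n\log(1+k/n).$$
For a set $\mathcal X$ of return vectors, $\mathcal V_T(\mathcal X)$ is the minimax regret over sequences in $\mathcal X^T$. By Jensen's inequality, randomization does not reduce it.

We use two standard devices.

- *Accounts.* The investor splits her initial wealth among several strategies and never transfers between them. Her regret exceeds that of a strategy with share $\pi$ by at most $\log(1/\pi)$.
- *Smoothing.* She keeps a fraction $1/(T+1)$ in the uniform portfolio. In effect she faces the returns $\frac{T}{T+1}(r_t+c_t\mathbf 1)$, where $c_t=\mathbf 1^\top r_t/(nT)$. Their coordinates differ by a factor of at most $2nT$, and the regret increases by at most 1.

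## 2. Prior Works and Our Contributions

### 2.1. Worst-Case Regret Bounds

The Universal Portfolio (Cover, 1991) has regret $O(n\log T)$ and can be computed by sampling (Kalai and Vempala, 2002). Jézéquel et al. (2022) obtain $O(n\log(nT))$ with a volumetric barrier. Jouanne et al. (2026, Theorem 1.1) obtain $O(n\log(nT))$ for arbitrary returns with $\mathrm{poly}(n)$ operations per round. We use their algorithm in one regime.

### 2.2. Data-dependent Regret Bounds

Putta and Agrawal (2025, Theorem 3) bound the regret of LB-AdaCurv ONS by
$$\tfrac52+2n\log T+\min\big(nR\log(1+RT),\,2+2\sqrt{2nT\log T}\big).$$
For large $n$, second-order exponential weights (Cesa-Bianchi et al., 2007), applied to the gradients, can do better. Hazan and Kale (2015) and Tsai et al. (2023) give variation and small-loss bounds that grow polynomially with $n$.

Let $\rho=\min\{(R-1)^2/R,\;n\}$, and define
$$\Psi_0=\inf_{k>0}\big\{h(k)+T\log(1+\rho/k)\big\},\qquad \Psi=\min\{T\log R,\;\Psi_0\}.\tag{1}$$
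We show that $\Psi$ is the minimax rate and that it is attainable efficiently and adaptively (Theorems 7 and 8). Taking $k=T$ gives $\Psi\lesssim\min(n\log T,\sqrt{nT})$, so $\Psi$ is never of larger order than the bound above. At $R=1+T^{-1/2}$ it is $O(\sqrt{\log n})$. At $R=2$ and $T=n^2$ it is $\Theta(n)$, while every earlier entry of Table 1 is $\Omega(n\sqrt{\log n})$.

Table 1: Regret bounds, up to constants

| Algorithm | Regret | Run-time |
|---|---|---|
| Universal Portfolio | $n\log T$ | $\mathrm{poly}(n,T)$ |
| Jouanne et al. (2026) | $n\log(nT)$ | $\mathrm{poly}(n)$ |
| Cesa-Bianchi et al. (2007) | $(R-1)(\sqrt{T\log(n)/R}+\log n)$ | $n$ |
| LB-AdaCurv ONS | $\min(nR\log T,\sqrt{nT\log T})$ | $n^3$ |
| Theorem 7 (optimal by Theorem 8) | $1+\Psi$ | $\mathrm{poly}(n,\log T)$ |
| Ratchet ONS (Theorem 9) | $RK\log(nT)$ | convex programs of size $n^2$ |
| Ratchet FTRL (Theorem 10) | $K\log^2(nT)$ | convex programs of size $nT$ |

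For bounded $R$, the shape of $\Psi$ is familiar from convex aggregation with the square loss (Tsybakov, 2003). Gerchinovitz and Yu (2014) obtain it online for that loss by aggregating over a Maurey grid of exponential size. Our algorithm avoids the grid and also handles unbounded $R$. It builds on Soft-Bayes (Orseau et al., 2017) and on the shrunken-simplex argument of Blum and Kalai (1999).

### 2.3. OPS with Predicted Returns

The optimistic algorithm of Putta and Agrawal (2025) has regret $O(n\log T)$ for exact predictions and $O(\sqrt{nT\log T})$ for arbitrary ones. For point predictions, Theorem 7 gives $O(1)$ and $O(n\log T)$ respectively, and it is optimal at every error level $R$ in between. For distributional predictions, Theorem 4 accepts the expected utility portfolio as advice.

### 2.4. More Data-Dependent Regret Bounds

Let $X$ be the $T\times n$ matrix with rows $X_t=r_t/(r_t^\top u^\star)$. Let $\sigma_d$ be the least $\sigma$ such that every column of $X$ lies within Euclidean distance $\sigma$ of one common subspace of dimension at most $d$. Define
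$$K=\min_{d\ge0}\,(1+d+\sigma_d).$$
Optimality of $u^\star$ means that each column of $X$ sums to at most $T$, with equality on the support of $u^\star$. Hence $\sigma_d\le T$ and, without predictions, $K\le1+\min(n,\sqrt{RT})$.

The quantity $K$ can be much smaller. Suppose that returns in $[1,2]^n$ follow a model with $d$ unknown factors, up to errors of size $T^{-1/2}$. Then $K\le d+2$, even if $X$ has full rank. Theorems 9 and 10 bound the regret in terms of $K$, and Theorem 11 relates $K$ to minimax regret.

Low-rank structure has been studied for experts and linear losses, where the rates are of order $\sqrt T$ (Hazan et al., 2016; Foster et al., 2017). It has also been used in Newton methods with Euclidean geometry (Luo et al., 2016). Our regularizer records the largest past weight of each asset. Drawing negative regret terms from the extremes of past iterates is an idea used by Luo et al. (2018) and Zimmert et al. (2022). The determinant in Ratchet FTRL is adapted from Jézéquel et al. (2022).

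## 3. Mixture FTRL

Fix $k>0$ and consider $N\le n+1$ assets with positive returns.

**Definition 1** *A continuous convex function $\psi_t$ on $\Delta_N$ is admissible if $\psi_t(u)+k\,\mathrm{KL}(u\|v)\ge f_t(v)$ for all $u,v\in\Delta_N$.*

**Lemma 2** *(a) If $r_t\in[1,1+\epsilon]^N$, then $f_t+\epsilon^2/(8k)$ is admissible.*

*(b) For $k\ge2$, the function*
$$\psi_t(u)=\sup_{y>0}\Big\{-\log y-k\sum_i u(i)\log\Big(1-\frac1k+\frac{r_t(i)}{ky}\Big)\Big\}\tag{2}$$
*is admissible and non-increasing in each return. If all coordinates of $x=r_t/(r_t^\top u)$ are at most $k$, then*
$$\psi_t(u)\le f_t(u)+\frac{\sum_i u(i)x(i)^2-1}{k-1}.$$

The algorithm runs entropic FTRL from every starting point and averages the results.

---
**Algorithm 1: Mixture FTRL**

For $q\in\Delta_N$, let $\bar q=(kq+\mathbf 1/N)/(k+1)$ and
$$\Phi_t(q)=\min_{v\in\Delta_N}\Big\{\sum_{s\le t}\psi_s(v)+k\,\mathrm{KL}(v\|\bar q)\Big\}.$$
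Call the minimizer $v_{t+1}(q)$. With $dq$ the uniform distribution on $\Delta_N$, play
$$w_t=\int v_t(q)\,e^{-\Phi_{t-1}(q)}dq\Big/\int e^{-\Phi_{t-1}(q)}dq .$$

---

**Theorem 3** *For admissible $\psi_t$, Algorithm 1 satisfies $\sum_t f_t(w_t)\le\min_u\sum_t\psi_t(u)+h(k)+1$.*

Suppose an advice portfolio $a_t\in\Delta_n$ is available before round $t$. We smooth the returns and add $a_t$ as an extra asset, numbered 0.

**Theorem 4** *Suppose $r_t(i)\le G\,r_t^\top a_t$ for all $t$ and $i$. For $k\ge2$, Algorithm 1 with the surrogate (2) has regret at most $h(k)+8T\log(1+G/k)+2$.*

Since KL is jointly convex, $\Phi_t$ is convex. The average can therefore be estimated by log-concave sampling.

**Proposition 5** *Suppose $r_t\in[1,1+\epsilon]^N$, $k\ge1/n$ and $|\psi_t|\le\mathrm{poly}(n,1+\epsilon)$. At an additional expected loss of at most 1, Algorithm 1 can be run with $\mathrm{poly}(n,k,T\epsilon^2,\log T)$ operations and evaluations of $\sum_{s<t}\psi_s$ per round.*

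## 4. The Minimax Regret

Write $S=T\rho$. We first make (1) explicit.

**Lemma 6** *Let $R>1$.*

*(a) We have*
$$\Psi_0\asymp\begin{cases}T\log\Big(1+\sqrt{\tfrac{\rho}{T}\log\tfrac{en}{\sqrt S}}\Big),&S\le n^2,\\[4pt] n\log(eS/n^2),&S\ge n^2.\end{cases}$$

*(b) If $T\ge n$, then $\Psi_0\ge n\log(1+\sqrt S/n)$.*

*(c) $\Psi$ is non-decreasing in $R$, and doubling $R-1$ multiplies it by at most 4. If $\rho=n$, then $\Psi(\infty)\lesssim\Psi(R)$.*

**Theorem 7** *There is a randomized algorithm that is given only $n$ and $T$, takes $\mathrm{poly}(n,\log T)$ time per round, and has expected regret $O(1+\Psi)$ on every sequence of predictions and returns.*

**Theorem 8** *Let $\mathcal V(n,T,R)$ be the minimax regret over returns of range at most $R$, with $m_t=\mathbf 1$. For all $n,T\ge2$ and $R\in[1,\infty]$, we have $\Psi\lesssim1+\mathcal V(n,T,R)$.*

Thus $1+\mathcal V(n,T,R)\asymp1+\Psi$. Knowing $R$ in advance, or having unlimited computation, improves only the constants.

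## 5. Ratchet ONS

From now on $m_t=\mathbf 1$. Fix $k\ge1$ and let $\omega(x)=k(x\log x-x)$. For $p\in(0,1]$, let $\omega_p$ equal $\omega$ on $[p,1]$ and equal its tangent $k(x\log p-p)$ on $[0,p]$. For a vector of marks $p\in(0,1]^n$, define the convex regularizer
$$\Omega_p(w)=\sum_i\big[\omega(w(i))+\omega_{p(i)}(w(i))\big].$$
Raising the marks to the current portfolio leaves the minimum of the FTRL objective unchanged. It also creates a term $-k\|p\|_1$ in the regret bound, which pays for the part of $X$ outside the subspace.

---
**Algorithm 2: Ratchet ONS** (parameters $k$ and $\hat R$; initially $p=\mathbf 1/n$)

1. Play $w_t=\arg\min_{w\in\Delta_n}\sum_{s<t}q_s(w)+\Omega_p(w)$, and set $p\leftarrow p\vee w_t$.
2. Set $b_t=\big(r_t/(r_t^\top w_t)-\mathbf 1\big)/\hat R$ and $q_t(w)=-b_t^\top w+\frac12(b_t^\top w)^2$.
---

**Theorem 9** *If $\hat R\ge R$ and $k\ge\max(1,\sigma_d)$, then Algorithm 2 has regret at most*
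$$2\hat R\,[\,k\log(en)+(d+1)\log(nT)\,].$$
*With $O(\log^2T)$ accounts, and no knowledge of $R$ or $K$, the regret is $O(RK\log(nT))$.*

As in LB-AdaCurv ONS, each account stores $O(n^2)$ numbers and minimizes a quadratic plus a separable function. The factor $n$ in the bound $nR\log T$ has become $K$.

## 6. Ratchet FTRL

To remove $R$, we keep logarithmic losses and shrink any round that would move the portfolio too far. Let $y_s(w)=1+b_s^\top w$, $\varphi(z)=z-1-\log z$ and $D=\mathrm{diag}(p)/k$. In round $t$, define
$$A(w)=\sum_{s<t}\frac{b_sb_s^\top}{y_s(w)^2},\qquad P(w)=-\sum_{s<t}\log y_s(w)+\Omega_p(w)+256\log\det(I+DA(w)).$$

---
**Algorithm 3: Ratchet FTRL** (parameter $k$; smoothed returns; initially $p=\mathbf 1/n$)

Let $1/\alpha=100(2+\log(2nT))$. All optimizations are over $\Delta_n$.

1. Minimize $P$. While the minimizer $w$ violates $w\le2p$, set $p\leftarrow p\vee w$ and minimize again. Play the final minimizer $w_t$, and define
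$$\mathrm B(w)=k\,\mathrm{KL}(w\|w_t)+\sum_{s<t}\varphi\big(y_s(w)/y_s(w_t)\big).$$
2. Let $b=\alpha\big(r_t/(r_t^\top w_t)-\mathbf 1\big)$ and $\xi=\max\{b^\top w:\mathrm B(w)\le1/50\}$. Set $b_t=b/\max(1,100\xi)$.
3. Let $w'$ maximize $b_t^\top w$ subject to $\mathrm B(w)\le2b_t^\top w$. Set $p\leftarrow p\vee(w'/4)$.
---

Each repetition in Step 1 doubles a mark. A whole run therefore solves at most $3T+n\log_2n$ convex programs.

**Theorem 10** *For arbitrary returns and $k\ge\max(1,16\sigma_d)$, Algorithm 3 has regret at most*
$$1+\alpha^{-1}[\,2k\log(en)+1024(d+1)\log(nT)\,].$$
*With $O(\log T)$ accounts, and no knowledge of $K$, the regret is $O(K\log^2(nT))$.*

### 6.1. Optimality on Individual Sequences

Suppose $R<\infty$, and let $\mu_i=\frac1T\sum_tX_t(i)\in(0,1]$. The *drift-free market* $\hat{\mathcal X}$ consists of the $T$ vectors $(X_t(i)/\mu_i)_{i\le n}$. If $u^\star$ holds every asset, this is the observed market itself, up to an irrelevant scaling of each round.

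**Theorem 11** *Every sequence of finite range satisfies $K\le1+24\sqrt R\,(\mathcal V_T(\hat{\mathcal X})+2)$.*

For bounded $R$, Ratchet ONS therefore has regret $O((1+\mathcal V_T(\hat{\mathcal X}))\log(nT))$ on every sequence.

## 7. Conclusion

We determined the optimal dependence of the regret on the range, with or without predictions, and attained it in time polynomial in $n$ and $\log T$. We also bounded the regret by an approximate rank, with no restriction on the returns.

Several questions remain. The polynomial in Theorem 7 has high degree, and we do not know whether $O(n^3)$ time suffices. Ratchet FTRL stores the whole history. Theorem 11 loses a factor $\sqrt R$, and its drift-free market can be harder than the observed one.

## Appendix A. Proofs from Section 3

**Proof of Lemma 2.** (a) The coordinates of $\nabla f_t(v)$ lie in an interval of length $\epsilon$. By convexity and Pinsker's inequality,
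$$f_t(u)+k\,\mathrm{KL}(u\|v)\ge f_t(v)-\tfrac\epsilon2\|u-v\|_1+\tfrac k2\|u-v\|_1^2\ge f_t(v)-\tfrac{\epsilon^2}{8k}.$$

(b) The expression in (2) is affine in $u$, non-increasing in the returns, and concave in $\log y$. Its derivative in $\log y$ changes sign in $[\min_i r_t(i),\max_i r_t(i)]$. So $\psi_t$ is convex and continuous, and bisection evaluates it.

Take $y=r_t^\top v$. Then $v^+(i)=v(i)(1-1/k+r_t(i)/(ky))$ is a probability vector, and
$$\psi_t(u)+k\,\mathrm{KL}(u\|v)\ge f_t(v)+k\,\mathrm{KL}(u\|v^+)\ge f_t(v).$$

For the last claim, take any $y>0$ and put $\eta=1/k$, $z=r_t^\top u/y$ and $\beta_i=\eta x(i)\le1$. Concavity of the logarithm, followed by $\log a\le a-1$, gives
$$\log(1-\eta+\beta_iz)\ge\beta_i\log z-(1-\beta_i)\log\frac{1-\beta_i}{1-\eta}\ge\beta_i\log z-\frac{(1-\beta_i)(\eta-\beta_i)}{1-\eta}.$$
Multiply by $ku(i)$ and sum over $i$. Since $\sum_iu(i)\beta_i=\eta$, the right side becomes $\log z-(\sum_iu(i)x(i)^2-1)/(k-1)$. Finally, $-\log y-\log z=f_t(u)$. ∎

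**Proof of Theorem 3.** The minimizer $v_t(q)$ is positive, because the entropy has infinite slope at the boundary. First-order optimality gives, for all $v$,
$$\sum_{s<t}\psi_s(v)+k\,\mathrm{KL}(v\|\bar q)\ge\Phi_{t-1}(q)+k\,\mathrm{KL}(v\|v_t(q)).$$
Adding $\psi_t(v)$ and using admissibility yields $\Phi_t(q)\ge\Phi_{t-1}(q)+f_t(v_t(q))$. Hence $Z_t=\int e^{-\Phi_t}dq$ satisfies $Z_t\le Z_{t-1}\,r_t^\top w_t$. As $Z_0=1$, we get $\sum_tf_t(w_t)\le-\log Z_T$.

Fix $u$ and let $\theta=k/(n+k)$. The set $\theta u+(1-\theta)\Delta_N$ has measure at least $(1-\theta)^n$. On this set $\bar q\ge\frac{k}{k+1}\theta u$, so $k\,\mathrm{KL}(u\|\bar q)\le k\log(1/\theta)+1$. Therefore
$$-\log Z_T\le\sum_t\psi_t(u)+k\log\frac1\theta+n\log\frac1{1-\theta}+1=\sum_t\psi_t(u)+h(k)+1.\qquad∎$$

**Proof of Theorem 4.** Smoothing preserves the inequalities $r_t(i)\le Gr_t(0)$. By Theorem 3, it suffices to show that
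$$\Gamma:=\min_{\Delta_{n+1}}\sum_t\psi_t-\min_{\Delta_{n+1}}\sum_tf_t\le8T\log(1+G/k).$$

First let $\theta=G/k\le1/2$. Let $u$ minimize $\sum_tf_t$, so that $\sum_tr_t(0)/(r_t^\top u)\le T$. Put $u'=(1-\theta)u+\theta e_0$. Then $f_t(u')\le f_t(u)+2\theta$. The coordinates of $x=r_t/(r_t^\top u')$ are at most $G/\theta=k$, and
$$\sum_iu'(i)x(i)^2\le\max_ix(i)\le2G\,r_t(0)/(r_t^\top u).$$
Lemma 2(b) gives $\Gamma\le2\theta T+2GT/(k-1)\le6\theta T\le8T\log(1+\theta)$.

Now let $\theta>1/2$. For the analysis only, cap every return at $(k/2)r_t(0)$. This does not decrease $\psi_t$, and it increases $f_t$ by at most $\log(2\theta)$. The first case applies to the capped market with $G=k/2$. Hence $\Gamma\le3T+T\log(2\theta)\le8T\log(1+\theta)$. ∎

**Proof of Proposition 5.** We have $|\partial_{q(i)}\,k\,\mathrm{KL}(v\|\bar q)|\le k^2Nv(i)$, so the convex function $\Phi_t$ is $k^2N$-Lipschitz. The objective that defines it is $k$-strongly convex in $\ell_1$. The ellipsoid method thus finds $\Phi_t(q)$ and $v_{t+1}(q)$ to accuracy $\delta$ with $\mathrm{poly}(n,\log(T(1+k+\epsilon)/\delta))$ operations and evaluations.

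We use the following consequence of Mangoubi and Vishnoi (2022, Theorem 2.1). For an $L$-Lipschitz convex function $\Phi$ on $\Delta_N$, a Metropolis chain started from the uniform distribution is within total variation $\delta$ of the density proportional to $e^{-\Phi}$ after $\mathrm{poly}(N,L,\log(1/\delta))$ steps. Each step takes $\mathrm{poly}(N)$ operations and one evaluation of $\Phi$. The function enters only through the acceptance probability, so an evaluation error $\delta'$ adds $O(\delta')$ in total variation per step.

Play the average of $v_t(q)$ over $M=1+\lceil T\epsilon^2\rceil$ independent samples. With exact samples, its return is at least 1, has mean $r_t^\top w_t$, and has variance at most $\epsilon^2/M$. By Taylor's theorem, its expected loss is at most $f_t(w_t)+1/(2T)$. Errors of $\delta$ in total variation and in $\ell_1$ add at most $(M+1)\delta\epsilon$. Choose $\delta$ so that this is at most $1/(2T)$. ∎

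## Appendix B. Proofs from Section 4

**Proof of Lemma 6.** (b) If $k\ge\sqrt S$, then $h(k)\ge n\log(1+\sqrt S/n)$. Otherwise $T\log(1+\rho/k)\ge T\log(1+\sqrt S/T)\ge n\log(1+\sqrt S/n)$.

(a) If $S\ge n^2$, then $T\ge n$. Part (b) gives the lower bound, and $k=S/n$ gives the upper bound.

If $S\le n^2$, put $\ell=\log(en/\sqrt S)$, $k_0=\sqrt{S/\ell}$ and $x=\rho/k_0=\sqrt{\rho\ell/T}$. Since $h(k)\asymp k\log(en/k)$ for $k\le n$, we have $h(k_0)\asymp k_0\ell=Tx$. The two terms of (1) are monotone in opposite directions, so
$$\Psi_0\ge\min\{h(k_0),T\log(1+x)\}\gtrsim T\log(1+x).$$
For the upper bound, take $k=k_0$ if $x\le1$. If $x>1$, take $k=k_0/x$, for which $h(k)\lesssim T(1+\log x)$.

(c) Monotonicity is clear. Doubling $R-1$ multiplies $\rho$ by at most 4 and $\log R$ by at most 2. If $\rho=n$, then $R\ge n$ and $\Psi(\infty)=\Psi_0\le h(1)+T\log(1+n)\lesssim T\log R$. ∎

**Proof of Theorem 7.** First suppose that an upper bound $R$ on the range is known. Call an asset that maximizes $m_t$ the *favourite* of round $t$. No return exceeds $R$ times that of the favourite, so holding the favourite gives regret at most $T\log R$. We may therefore assume $\Psi=\Psi_0<T\log R$.

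Let $k^*$ attain the infimum in (1). The derivative of the objective is at least $n/(n+k)-S/k^2$, so $k^*\le n+S$.

*Case $R>2$.* Take as advice the favourite if $R\le n$, and the uniform portfolio otherwise. The hypothesis of Theorem 4 holds with $G=\min(R,n)\le4\rho$.

- If $T>n^3$, run the algorithm of Jouanne et al. (2026). Since $S\ge T/2$, Lemma 6(b) gives $n\log(nT)\lesssim\Psi_0$.
- If $T\le n^3$ and $k^*<1$, play the advice. The regret is at most $T\log G\le4T\log(1+\rho)\le4\Psi_0$.
- Otherwise apply Theorem 4 with $k=2k^*$. The regret is $O(1+\Psi_0)$, and by Proposition 5 the time is $\mathrm{poly}(n)$.

*Case $R\le2$.* An asset with $m_t(i)<\max_jm_t(j)/R$ cannot beat the favourite, so we redirect its weight to the favourite. This only increases the returns available to the comparator. After rescaling, the new returns lie in $[1,1+\epsilon]^n$, where $\epsilon=R^2-1\le3$ and $\epsilon^2\le18\rho$.

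- If $S\ge n^3$, run Algorithm 2 with $k=1$ and $\hat R=4$. Since $|b_t(i)|\le\epsilon$, inequality (5) below and Hadamard's inequality give regret $O(n\log S)$. This is $O(\Psi_0)$ by Lemma 6(b). The remark after the proof of Theorem 9 covers inexact minimization.
- If $S<n^3$, note that $k^*\ge\rho$, since otherwise $\Psi_0\ge T\log2\ge T\log R$. Use Lemma 2(a) and Theorem 3 with $k=\max(k^*,1/n)$. As $h(1/n)=O(1)$, the regret is at most $h(k)+18S/(8k)+1=O(1+\Psi_0)$. By Proposition 5, the time is $\mathrm{poly}(n)$ when $T\le n^9$.
- If $S<n^3$ and $T>n^9$, replace $f_t(u)=-\log(1+x)$ in that surrogate by $-x+x^2/2$, where $x=(r_t-\mathbf 1)^\top u$. This convex quadratic lies between $f_t$ and $f_t+\epsilon^3/3$. Admissibility is preserved, and the regret grows by at most $T\epsilon^3/3\lesssim S^{3/2}/\sqrt T\le1$. The sum of the surrogates is now a single quadratic, so the time is $\mathrm{poly}(n,\log T)$.

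*Unknown $R$.* Consider the grid $1+2^j/T$, $j\ge0$, stopped at its first value above $n+2$, together with $\infty$. At the first grid point, $\Psi\le1$. By Lemma 6(c), some grid point $R'\ge R$ has $\Psi(R')\lesssim1+\Psi(R)$.

For each integer $l\ge0$, give a share $2^{-l-1}$ to the largest grid point with $\Psi\le2^l$. This opens $O(\log(nT))$ distinct accounts. An account whose range assumption fails switches to the uniform portfolio. For the least $l$ with $2^l\ge\Psi(R')$, the assumption of the corresponding account never fails. The expected regret is therefore $O(2^l+l+1)=O(1+\Psi(R))$. ∎

The lower bounds use the argument of Shtarkov (1987). Write $W(u)=\prod_tr_t^\top u$.

**Lemma 12** *Let $\nu$ be a finitely supported distribution on $\mathcal X$ with mean $\mathbf 1$. Let $\mathbb P_u$ draw $T$ independent returns with probabilities $(r^\top u)\nu(r)$.*

*(a) $\exp\mathcal V_T(\mathcal X)\ge\mathbb E_{\nu^T}\max_uW(u)$.*

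*(b) Draw $u$ from a prior $\pi$, and then draw the returns from $\mathbb P_u$. Suppose a set $C$, computed from the returns, always has $\pi(C)\le\kappa$ and contains $u$ with probability at least $1/2$. Then $\mathcal V_T(\mathcal X)\ge\log\frac1{2\kappa}$.*

**Proof.** The final wealth of any strategy has mean 1 under $\nu^T$, which gives (a). For (b), observe that $\frac12\le\mathbb E_{\nu^T}\int_CW(u)\,d\pi\le\kappa\,\mathbb E_{\nu^T}\max_uW(u)$. ∎

**Proof of Theorem 8.** Write $\mathcal V=\mathcal V(n,T,R)$. By Lemma 6(c), we may assume $0<\rho=(R-1)^2/R\le n$, so that $R\le2n$.

Under $\nu$, let the coordinates be independent. Each is *high*, equal to $(R+1)/2$, with probability $p=1/(R+1)$, and equals $(R+1)/(2R)$ otherwise. Under $\mathbb P_u$, the number $Z_i$ of rounds in which asset $i$ is high is binomial with parameters $T$ and $p+\delta u(i)$, where
$$\delta=\frac{R-1}{2(R+1)},\qquad\frac\delta p=\frac{R-1}2\le n,\qquad\frac{\delta^2}p\ge\frac\rho8 .$$
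This family of distributions is the optimized unary encoding of Wang et al. (2017).

*Step 1: $\sqrt S\ge32n$.* The estimates $\hat u(i)=(Z_i/T-p)/\delta$ are unbiased. Their variances sum to at most $(np+\delta)/(T\delta^2)\le16n/S$. Hence $\|\hat u-u\|_1\le8n/\sqrt S$ with probability at least $1/2$.

An $\ell_1$ ball of radius $\beta$ has mass at most $(2\beta)^{n-1}$ under the uniform prior, as one sees by projecting onto $n-1$ coordinates. Lemmas 12(b) and 6(a) give
$$\mathcal V+\log2\ge(n-1)\log\frac{\sqrt S}{16n}\gtrsim\Psi_0 .$$

From now on $\sqrt S<32n$. Then $\Psi_0\le h(n)+S/n\lesssim n$, so we may also assume $n\ge16$. Call an integer $1\le k\le n/16$ *good* if
$$T\log(1+\rho/k)\ge640\,k\log(n/k).$$

*Step 2: some integer is good.* Let $k$ be the largest one. Form $k$ disjoint groups of $L=\lfloor n/k\rfloor\ge16$ assets. The prior plants one uniformly chosen asset in each group and gives it weight $1/k$. Put $\gamma=\delta/k$. In each group, guess an asset with $Z_i\ge T(p+\gamma/2)$, or any asset if there is none.

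We have $\delta\log(1+\frac{R-1}{4k})\ge\frac1{30}\log(1+\rho/k)$. For $R\ge2$, this follows from $\delta\ge1/6$ and $\rho\le R-1$. For $R\le2$, it follows from $\delta\ge(R-1)/6$ and $\log(1+\frac{R-1}{4k})\ge\frac{R-1}{5k}$.

Apply the Chernoff bound together with $(1+x)\log(1+x)-x\ge\frac x2\log(1+x)$. An unplanted asset reaches the threshold with probability at most
$$\exp\Big(-\frac{T\gamma}4\log\Big(1+\frac{R-1}{4k}\Big)\Big)\le L^{-2}.$$
By Chebyshev's inequality, the planted asset misses the threshold with probability at most
$$\frac{4pk^2}{T\delta^2}+\frac{4k}{T\delta}.$$
Goodness gives $S\ge640k^2$, so the first term is at most $1/20$. If $R\le2$, the second term is at most the first. If $R\ge2$, goodness and $\rho\le n$ give $T\ge320k$, so the second term is at most $3/40$.

Each guess is therefore wrong with probability less than $1/4$. By Markov's inequality, at least half of the guesses are right with probability at least $1/2$. The portfolios that agree with at least half of the guesses have prior mass at most $2^kL^{-k/2}\le L^{-k/4}$. Lemma 12(b) gives $\mathcal V+\log2\ge\frac k4\log L$.

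If $k+1\le n/16$, then $k+1$ is not good, and substituting it into (1) gives $\Psi_0\lesssim k\log L$. Otherwise $k\ge n/32$, and $\Psi_0\lesssim n\lesssim k$.

*Step 3: no integer is good.* Substituting $k=1$ into (1) gives $\Psi_0\lesssim\log n$. If $L^b\le n$ and $b\tau\le T$, then
$$\mathcal V\ge b\,\mathcal V(L,\tau,R).\tag{3}$$
Indeed, index the assets by $b$ digits in base $L$, and let the returns in the $j$th block of $\tau$ rounds depend only on digit $j$. The product of the best portfolios of the blocks is optimal in every block. Surplus assets are duplicates, and surplus rounds have returns $\mathbf 1$.

For $R\ge2$, take $L=\lfloor\min(R,n)\rfloor$, $\tau=1$ and $b=\min(T,\lfloor\log_Ln\rfloor)$. Give return $L$ to the least-held asset and return 1 to the others. This shows $\mathcal V(L,1,R)\ge\log\frac{L^2}{2L-1}\ge\frac13\log L$. Since $\log L\gtrsim\log R$, inequality (3) gives $\mathcal V\gtrsim\min(T\log R,\log n)\gtrsim\Psi$.

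For $R\le2$, take $L=2$, $b=\min(T,\lfloor\log_2n\rfloor)$ and $\tau=\lfloor T/b\rfloor$. Use the returns $(1+\beta s_t,1-\beta s_t)$, with independent uniform signs $s_t$ and $\beta=\min\{\frac{R-1}{R+1},(2\tau)^{-1/2}\}$. Let $\Sigma=\sum_{t\le\tau}s_t$, so that $\mathbb E|\Sigma|\ge\sqrt{\tau/3}$. The better asset has expected wealth
$$1+(1-\beta^2)^{\tau/2}\,\mathbb E|\sinh(\Sigma\operatorname{artanh}\beta)|\ge1+\beta\sqrt{\tau/6}.$$
Lemma 12(a) and (3) give $\mathcal V\gtrsim\min\{b,(R-1)\sqrt{Tb}\}$.

If $b=T$, this is at least $T\log R$. Otherwise $\mathcal V\gtrsim\min\{\log n,\sqrt{S\log n}\}$. Since $h(k)\le1+k\log(e(n+1))$, the choice $k=\sqrt{S/\log n}$ gives $\Psi_0\lesssim1+\sqrt{S\log n}$. Together with $\Psi_0\lesssim\log n$, this completes the proof. ∎

## Appendix C. Proofs from Sections 5 and 6

The following properties hold on $\Delta_n$.

- **(P1)** For $p=\mathbf 1/n$, we have $\min\Omega_p=-2k\log(en)$, by symmetry and convexity.
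- **(P2)** $\Omega_p\le-k\|p\|_1$. Indeed, $\omega\le0$, and $\omega_p$ is non-increasing on $[0,1]$ with $\omega_p(0)=-kp$.
- **(P3)** Let $w$ minimize $\Lambda+\Omega_p$, where $\Lambda$ is convex and smooth. If $p\le p'\le p\vee w$, then $\Lambda+\Omega_{p'}$ has the same minimizer and minimum. Indeed, its value and gradient at $w$ are unchanged.
- **(P4)** If $p'\ge p$, then $\Omega_{p'}\ge\Omega_p-k\|p'-p\|_1$, because $\partial_p\omega_p(x)\ge-k$.

We also use
$$\mathrm{KL}(w'\|w)\ge\sum_i\frac{(w'(i)-w(i))^2}{2\max(w(i),w'(i))},\qquad\varphi(z)\ge\frac{(z-1)^2}{2c}\quad(0<z\le c,\ c\ge1).\tag{4}$$
The first inequality follows from Taylor's theorem. For the second, the difference of the two sides vanishes at $z=1$ and has derivative $(z-1)(1/z-1/c)$. It is the curvature bound behind Putta and Agrawal (2025, Lemma 1).

**Lemma 13** *Let $Y$ have rows $\gamma_tX_t+\zeta_t\mathbf 1$, with $\gamma_t\in[0,1]$ and $\zeta_t\in\mathbb R$, and entries at most $nT$ in absolute value. For $D=\mathrm{diag}(p)/k$,*
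$$\log\det(I+DY^\top Y)\le4(d+1)\log(nT)+\sigma_d^2\|p\|_1/k .$$

**Proof.** Apply $\mathrm{diag}(\gamma)$ to the subspace that defines $\sigma_d$, and adjoin the vector $\zeta$. This gives a subspace $E$ of dimension at most $d+1$ that is within $\sigma_d$ of every column of $Y$.

The determinant equals $\det(I+YDY^\top)$. By Fischer's inequality, it is at most the product of the determinants of the blocks on $E$ and $E^\perp$. Since $D\preceq I$, the first block has eigenvalues at most $1+(nT)^3\le(nT)^4$. For the second block, use $\log\det(I+M)\le\operatorname{tr}M$, where $\operatorname{tr}M\le\sigma_d^2\sum_iD_{ii}$. ∎

**Proof of Theorem 9.** Perform Step 1 also for $t=T+1$. Let $F_t$ be the minimum value in round $t$. Let $p$ be the final marks, $D=\mathrm{diag}(p)/k$ and $A_t=\sum_{s\le t}b_sb_s^\top$.

Put $\delta=w_{t+1}-w_t$. We have $b_t^\top w_t=0$ and $w_t,w_{t+1}\le p$. By (P3), first-order optimality and (4),
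$$F_{t+1}-F_t\ge-b_t^\top\delta+\tfrac12\delta^\top(D^{-1}+A_t)\delta\ge-\tfrac12b_t^\top(D^{-1}+A_t)^{-1}b_t .$$
As in Hazan et al. (2007), $b_t^\top(D^{-1}+A_t)^{-1}b_t$ is at most the increase of $\log\det(D^{-1}+A_t)$ in round $t$. Summing over $t$ and using (P1) and (P2),
$$-2k\log(en)-\tfrac12\log\det(I+DA_T)\le F_{T+1}\le\sum_tq_t(u^\star)-k\|p\|_1 .$$
By (4) with $c=\hat R$, we have $f_t(w_t)-f_t(u^\star)\le-\hat R\,q_t(u^\star)$. Therefore
$$\text{regret}\le\hat R\big[2k\log(en)+\tfrac12\log\det(I+DA_T)-k\|p\|_1\big].\tag{5}$$
Lemma 13 applies to the rows $b_t$, with $\gamma_t=r_t^\top u^\star/(\hat R\,r_t^\top w_t)\le1$. Since $k\ge\sigma_d$, the term $-k\|p\|_1$ absorbs the last term of the lemma. This proves the first claim.

For the second claim, open equal accounts for all pairs of powers of two $\hat R,k\le2T$. Add one account for the uniform portfolio. Its regret is at most $T\log n$, which covers the case $R>T$. ∎

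*Inexact minimization.* In Theorem 7, we play a point $\hat w_t\in\Delta_n$ within $\ell_1$ distance $\eta=1/(2nT)$ of $w_t$, found by the ellipsoid method. We define $b_t$ from $\hat w_t$ and set $p\leftarrow p\vee(\hat w_t-\eta\mathbf 1)$. Then (P3) still applies, $w_t\le2p$ and $|b_t^\top w_t|\le\eta$. So (5) holds with $2D$ in place of $D$ and an additional term $O(\hat R)$.

**Proof of Theorem 10.** By the Cauchy–Binet formula, $\det(I+DA(w))$ is a sum of the log-convex functions $\prod_{s\in J}y_s(w)^{-2}$ over sets $J$ of rounds. The coefficients are non-negative and non-decreasing in $p$. So the determinant term of $P$ is convex in $w$ and non-decreasing in $p$.

By (P3), Step 1 never decreases $\min P$. At the end of Step 1, first-order optimality gives $P(w)\ge P(w_t)+\mathrm B(w)$ for all $w$.

Let $x_t=b_t^\top w'\ge0$, and let $P^+$, $p^+$ and $D^+$ denote the state at the start of the next round. We claim that
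$$\min P^+\ge P(w_t)+x_t.\tag{6}$$

*The size of $x_t$.* After Step 2, $b_t^\top w\le1/100$ whenever $\mathrm B(w)\le1/50$. Suppose $x_t>1/100$. By strict convexity, the point of the segment $[w_t,w']$ at which $b_t^\top w=1/100$ has $\mathrm B(w)<1/50$. Moving slightly further gives a contradiction. Hence $x_t\le1/100$.

If $\xi>1/100$, the maximizer of Step 2 is feasible in Step 3, so $x_t=1/100$. In all cases, the definition of $w'$ gives
$$b_t^\top w\le x_t+\mathrm B(w)/2\quad\text{for all }w.\tag{7}$$

*The cost of raising the marks.* A coordinate raised in Step 3 has $w'(i)>4p(i)\ge2w_t(i)$. It contributes at least $w'(i)/8$ to the sum in (4), and its mark rises by at most $w'(i)/4$. Hence $k\|p^+-p\|_1\le2\mathrm B(w')\le4x_t$.

Combine this with (P4), (7), the bound $\log y_t(w)\le b_t^\top w$ and the matrix determinant lemma. For every $w$,
$$P^+(w)-P(w_t)\ge\frac{\mathrm B(w)}2-5x_t+256\log\Big(1+\frac{b_t^\top H^{-1}b_t}{y_t(w)^2}\Big),\qquad H=(D^+)^{-1}+A(w).\tag{8}$$

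*Distant points.* If $\mathrm B(w)>1/8$, the right side of (8) is at least $1/16-5x_t\ge x_t$.

*Nearby points.* Let $\mathrm B(w)\le1/8$, and put $\delta=w'-w_t$. Both $\varphi(1/2)$ and $\varphi(2)$ exceed $1/8$. So for $s<t$ we have $y_s(w)\ge y_s(w_t)/2$ and $z_s:=y_s(w')/y_s(w_t)\le2$. By (4),
$$\frac{(b_s^\top\delta)^2}{y_s(w)^2}\le4(z_s-1)^2\le16\varphi(z_s).$$
Since $w_t,w'\le4p^+$, inequality (4) also gives $\delta^\top(D^+)^{-1}\delta\le8k\,\mathrm{KL}(w'\|w_t)$. Thus $\delta^\top H\delta\le16\mathrm B(w')\le32x_t$.

As $b_t^\top\delta=x_t$, the Cauchy–Schwarz inequality gives $b_t^\top H^{-1}b_t\ge x_t/32$. By (7), $y_t(w)^2\le1.16$. The last term of (8) is therefore at least $256\log(1+x_t/38)\ge6x_t$. This proves (6).

*The regret of one round.* Let $z=r_t^\top u^\star/(r_t^\top w_t)\le2nT$, computed with the smoothed returns. We show that
$$\alpha\log z\le\log y_t(u^\star)+x_t.\tag{9}$$
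If $b_t=b$, then $y_t(u^\star)=1-\alpha+\alpha z\ge z^\alpha$. Otherwise $x_t=1/100$ and $\log y_t(u^\star)\ge\log(1-\alpha)\ge-2\alpha$. The right side of (9) is then at least $1/100-2\alpha=\alpha\log(2nT)$.

*Summation.* Sum (6), evaluate the final $P$ at $u^\star$, and use (P1) and (P2):
$$\sum_t\big(\log y_t(u^\star)+x_t\big)\le2k\log(en)-k\|p\|_1+256\log\det(I+DA(u^\star)).$$
Write $b_t=\alpha_t(r_t/(r_t^\top w_t)-\mathbf 1)$ with $\alpha_t\le\alpha$. Up to a multiple of $\mathbf 1$, the row $b_t/y_t(u^\star)$ equals $r_t/(r_t^\top u^\star)$ times $\alpha_tz/(1-\alpha_t+\alpha_tz)\le1$. In turn, up to a multiple of $\mathbf 1$, the smoothed vector $r_t/(r_t^\top u^\star)$ equals $X_t$ times a factor in $[0,1]$. The entries of the row are at most $nT$ in absolute value, so Lemma 13 applies.

Since $k\ge16\sigma_d$, the term $-k\|p\|_1$ absorbs $256\sigma_d^2\|p\|_1/k$. Together with (9) and the cost of smoothing, this proves the first claim. For the second, open equal accounts for the powers of two $k\le32T$. ∎

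**Proof of Theorem 11.** Let $\mathcal V=\mathcal V_T(\hat{\mathcal X})$ and $d=\lceil\mathcal V\rceil+1$. It suffices to show that $\sigma_d<23\sqrt R\,d$. Suppose otherwise.

Choose assets $i_1,\dots,i_d$ greedily, so that each of their columns is at distance at least $\sigma_d$ from the span of $\mathbf 1$ and the earlier columns. Let $M$ be the $T\times d$ matrix with entries $M_{tj}=X_t(i_j)-\mu_{i_j}$. Gram–Schmidt orthogonalization gives $\det(M^\top M)\ge\sigma_d^{2d}$.

Let $\nu$ be the empirical distribution of the $T$ vectors of $\hat{\mathcal X}$, which has mean $\mathbf 1$. Draw $\theta$ uniformly from $\{\theta\in\mathbb R^d_+:\|\theta\|_1\le1\}$, and set
$$u=\Big(1-\sum_j\mu_{i_j}\theta_j\Big)u^\star+\sum_j\mu_{i_j}\theta_je_{i_j}.$$
Since $\mu_i=1$ on the support of $u^\star$, the return of $u$ on the $t$th vector of $\hat{\mathcal X}$ is $1+(M\theta)_t\le2R$.

Let $Z\in\mathbb R^T$ count how often each index is drawn under $\mathbb P_u$. Then $\mathbb EZ=\mathbf 1+M\theta$ and $\mathrm{Cov}(Z)\preceq2R\,I$. The estimate $\hat\theta=(M^\top M)^{-1}M^\top(Z-\mathbf 1)$ depends only on the drawn vectors, because each vector determines its row of $M$. It satisfies $\mathbb E\|M(\hat\theta-\theta)\|_2^2\le2Rd$.

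So the ellipsoid $\{\theta':\|M(\hat\theta-\theta')\|_2^2\le4Rd\}$ contains $\theta$ with probability at least $1/2$. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$, so the prior mass of this ellipsoid is at most
$$d!\,\frac{(8\pi eR)^{d/2}}{\sigma_d^d}\le\Big(\frac{\sqrt{8\pi e}}{23}\Big)^d\le e^{-d}.$$
Lemma 12(b) gives $\mathcal V\ge d-\log2>\mathcal V$, a contradiction. ∎
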